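# The Cost of Identity Effects Learning in Wide Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) can represent the rule "these two letters are identical". D'Inverno, Brugiapaglia and Ravanelli argued that gradient training nevertheless cannot extend this rule to unseen, orthogonally encoded letters. We determine how much of this impossibility holds at finite width. Consider a Gaussian-initialized GNN of width $m$ and depth $T$, trained by any method that keeps the normalized layer norms below $K$ and changes the hidden matrices by effective rank at most $r$. Its ratings of the unseen words $\mathsf{YY}$ and $\mathsf{YZ}$ differ by $O(K^T\sqrt{(r+\log m)/m})$. For $r\ge\log m$, this is optimal in $K$, $r$ and $m$ simultaneously. Consequently, stochastic gradient descent with bounded norms must process $\Omega(m)$ words, and gradient flow needs time $\Omega((m/\log m)^{1/T})$ however much data it receives. Two-layer examples match both bounds, the second up to logarithms. In particular, we exhibit a GNN whose test loss stays at chance level until time $(1+o(1))\sqrt{\pi m}\,\log m$ and then falls below any fixed positive level.

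## 1. Introduction

Message-passing Graph Neural Networks (GNNs) are a standard model for learning on relational data, and much is known about what they can represent. Their ability to separate graphs matches that of the Weisfeiler–Lehman test [1, 2], and they become universal when nodes carry identifiers [3, 4]. These results provide suitable weights, but do not say whether training finds them, or at what cost.

*Identity effects* offer a simple test of this gap. A learner is told that $\mathsf{AA}$ and $\mathsf{BB}$ are good words and that $\mathsf{AB}$ is a bad one. It must then rate $\mathsf{YY}$ and $\mathsf{YZ}$, whose letters it has never seen. Infants extend rules of this kind [5]. Multilayer perceptrons trained by Stochastic Gradient Descent (SGD) on orthogonally encoded letters do not [6, 7]. Positive results are available for transformers in the kernel regime [7, 8] and for perceptrons with random encodings [9]. Boix-Adserà et al. [7] also showed that size can hurt: on a copying task, the initial rate of decrease of a transformer's test loss vanishes as its embedding dimension grows.

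The closest work to ours is that of D'Inverno, Brugiapaglia and Ravanelli [10]. It states that a GNN trained by SGD gives identically distributed ratings to $\mathsf{YY}$ and $\mathsf{YZ}$. Because the two nodes share their weights, this exact equality fails (Remark 3.1). This leads to the question: *how far must training move a GNN before it can tell $\mathsf{YY}$ from $\mathsf{YZ}$?* We make two contributions.

- **(i)** We prove a rating impossibility theorem at finite width that is uniform over training methods and allows feature learning (Theorem 3.4), and we show that its rate is optimal (Theorem 3.5). With bounded layer norms, identity effects require an update of rank proportional to the width. Lower bounds on the number of processed words and on the training time follow (Corollary 3.6).
- **(ii)** We show that gradient methods meet these lower bounds in two-layer networks. One step on $O(m)$ words separates the two ratings (Theorem 3.8), and gradient flow learns the rule at the sharp time $\sqrt{\pi m}\log m$ (Theorem 3.9).

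Infinite-width analyses of GNNs [11] and of feature learning [12] fix the data or the number of steps before the width diverges. Here both grow with the width, which is the regime in which the rule is acquired.

The model and the probabilistic tools are introduced in §2. The results are stated and proved in §3, and §4 discusses open problems.

## 2. Notation and background

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathbf 1$ for the all-ones vector. The positive constants $c,C$ may change from line to line.

### 2.1. Graphs and words

An attributed graph $G=(A,X)$ on $N$ nodes consists of a symmetric adjacency matrix $A$ and a feature matrix $X\in\mathbb R^{d\times N}$ whose columns have norm at most one. A *word* is a path whose nodes carry letters. Distinct letters are encoded by orthonormal vectors.

### 2.2. Graph Neural Networks

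We use the updating scheme of [1], as in [10]. Starting from $H^0=X$, set
$$
Z^l=U^lH^{l-1}+W^lH^{l-1}A+b^l\mathbf 1^\top,\qquad H^l=\sigma_l(Z^l)\in\mathbb R^{m\times N},\qquad l=1,\dots,T. \tag{1}
$$
Each $\sigma_l$ acts entrywise, is 1-Lipschitz and satisfies $|\sigma_l(0)|\le1$. We assume $d\le m^2$. The logit and the rating are
$$
f(G)=\frac1{mN}\,a^\top H^T\mathbf 1,\qquad L(G)=\psi(f(G)),\qquad \psi(x)=\frac1{1+e^{-x}}.
$$
On two-letter words this is the model Gconv-glob of [10], in the maximal update normalization of [12].

The matrices are initialized with independent entries, of law $\mathcal N(0,1)$ for $l=1$ and $\mathcal N(0,1/m)$ for $l\ge2$. We call $M=(U^l,W^l)_{l\ge2}$ the *hidden matrices*. Their initial value is $M_0$, and $\|M\|$ is their largest spectral norm.

*Gradient flow* on an objective $F$ means $\dot M=-\nabla_MF$, and $\dot p=-m\nabla_pF$ for each other parameter $p$. Some parameters may be frozen. This is the gradient flow for the norm
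$$
\|\Theta\|_*^2=\|M\|_F^2+\frac1m\Big(|a|^2+\|U^1\|_F^2+\|W^1\|_F^2+\sum_l|b^l|^2\Big).
$$
In these units, features and ratings normally change by a constant amount in constant time [12].

### 2.3. Learners and unseen letters

Let $\mathcal S\subseteq\mathbb R^d$ be a fixed subspace containing all training features. Decompose $X=X^{\mathcal S}+X^\perp$ accordingly, and put $J=(X^\perp)^\top X^\perp$. The restrictions of $U^1$ and $W^1$ to $\mathcal S^\perp$ form the *fresh block*. We denote all other trained parameters by $\theta$.

A *learner* is any procedure for which the fresh block keeps its initial value and is independent of $(M_0,\theta)$. SGD, with or without momentum, and gradient flow are learners, because the training loss does not depend on the fresh block. So is Adam with one-hot letters.

Let $3\le K\le m$ and $r\ge0$.

- We call $\theta$ *$K$-bounded* if $\|M\|\le K$ and $|a|\le K\sqrt m$, while the biases and the restrictions of $U^1,W^1$ to $\mathcal S$ have norm at most $m^2$.
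- We call $\theta$ *$(K,r)$-moderate* if, in addition, each hidden matrix is within Frobenius distance $K\sqrt r$ of its initial value.

Thus $r$ is an effective rank of the update. Constant $K$ corresponds to the spectral scaling for feature learning of [13].

### 2.4. Gaussian tools

We use the following standard facts [14, 15].

- **(G1)** A $\Lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\operatorname{Var}\varphi\le\Lambda^2$ and $\mathbb P(|\varphi-\mathbb E\varphi|>x)\le2e^{-x^2/(2\Lambda^2)}$.
- **(G2)** A standard Gaussian $m\times k$ matrix has norm at most $2\sqrt m+\sqrt k$ with probability at least $1-e^{-m/2}$.
- **(G3)** Let $(x_j,y_j)$, $j\le n$, be independent pairs of centered vectors of dimension at most $2m$ and sub-Gaussian norm $O(1)$, with $n\ge m$. Then $\|\frac1n\sum_j(x_jy_j^\top-\mathbb Ex_jy_j^\top)\|\le C\sqrt{m/n}$ with probability at least $1-2e^{-m}$.

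Fact (G3) is Bernstein's inequality combined with a net, as in the proof of [15, Theorem 4.6.1].

## 3. Theoretical analysis

We prove the lower bounds in §3.1 and show in §3.2 that gradient methods meet them.

### 3.1. What GNNs cannot learn: rating impossibility at finite width

**Remark 3.1 (Exact invariance fails).** Take one linear layer without bias. After SGD, and conditionally on $a$, the logits of $\mathsf{YY}$ and $\mathsf{YZ}$ are centered Gaussians with variances $2|a|^2/m^2$ and $|a|^2/m^2$. Hence $f(\mathsf{YY})\overset d=\sqrt2 f(\mathsf{YZ})$, and the two laws differ unless $a=0$ almost surely. This contradicts [10, Theorem 3.1]. In the notation used there, the proof replaces the tuple $(G,H,H,G)$ by $(G,HT_2,H,GT_2)$, although the hypotheses only make their marginal laws agree.

To find what survives, we separate the mean of each layer from its fluctuation over the fresh block. Fix a graph. Until Theorem 3.4, constants depend only on $N$ and $T$, and $m$ is large.

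The fresh block contributes to $Z^1$ a matrix with independent $\mathcal N(0,\Sigma^1)$ rows, where $\Sigma^1=J+AJA$. We write this matrix as $\Xi(\Sigma^1)^{1/2}$ with $\Xi$ standard Gaussian. Given hidden matrices $M$ and matrices $B=(B^1,\dots,B^T)$ in $\mathbb R^{m\times N}$, define the *centered network* by
$$
Z^1=B^1+\Xi(\Sigma^1)^{1/2},\qquad Z^l=B^l+U^l\tilde H^{l-1}+W^l\tilde H^{l-1}A,
$$
where $H^l=\sigma_l(Z^l)$, $\Phi^l(M,B)=\mathbb E_\Xi H^l$ and $\tilde H^l=H^l-\Phi^l(M,B)$. The network (1) is the centered network with $B^l=\mathbb E_\Xi Z^l$.

**Lemma 3.2 (Stability of the centered network).** *Let $\|M\|,\|M'\|\le K$ with $K\ge1$. For every $x\in\mathbb R^m$ and every node $v$,*
$$
\operatorname{Var}_\Xi(x^\top H^l_v)\le CK^{2(l-1)}|x|^2. \tag{2}
$$
*Let $e_l^2=\mathbb E_\Xi\|H^l(M,B)-H^l(M',B')\|_F^2$. Then $e_1\le\|B^1-B'^1\|_F$ and, for $l\ge2$,*
$$
e_l\le\|B^l-B'^l\|_F+CKe_{l-1}+CK^{l-2}\|M-M'\|_F. \tag{3}
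$$

*Proof.* The map $\Xi\mapsto H^l$ is $CK^{l-1}$-Lipschitz, so (G1) gives (2). Summing (2) over the rows of a matrix $D$ gives $\mathbb E_\Xi\|D\tilde H^{l-1}\|_F^2\le CK^{2(l-2)}\|D\|_F^2$. Now write
$$
U\tilde H-U'\tilde H'=(U-U')\tilde H+U'(\tilde H-\tilde H'),
$$
and likewise for $W$. Since centering is a contraction in $L^2$, (3) follows. ∎

Next we define a Gaussian counterpart that does not involve $M$. Given $B$ and $\Sigma^l$, let $\bar Z^l-B^l$ have independent $\mathcal N(0,\Sigma^l)$ rows, and set
$$
\mu^l(B)=\mathbb E\sigma_l(\bar Z^l),\quad Y^l=\sigma_l(\bar Z^l)-\mu^l(B),\quad Q^l=\tfrac1m\mathbb E\,(Y^l)^\top Y^l,\quad \Sigma^{l+1}=Q^l+AQ^lA. \tag{4}
$$
The matrix $\mu^l(B)$ depends only on $B^1,\dots,B^l$. Since $\operatorname{tr}Q^l\le\operatorname{tr}\Sigma^l$, we have $\|\Sigma^l\|\le C$ for all $B$.

The next lemma is in the spirit of Sudakov's theorem on typical projections [16], and its layerwise coupling follows Basteri and Trevisan [17]. We need it uniformly in $B$, because training chooses $B$ after seeing $M_0$.

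**Lemma 3.3 (Uniform Gaussian approximation).** *With probability at least $1-Ce^{-cm}$, we have $\|M_0\|\le3$ and*
$$
\|\Phi^l(M_0,B)-\mu^l(B)\|_F\le C\sqrt{\log m}\qquad\text{for all } l\le T \text{ and all } \|B\|_F\le m^{T+2}.
$$

*Proof.* Let $\hat M$ be the Frobenius projection of $M_0$ onto the convex set $\{\|M\|\le3\}$. It is a 1-Lipschitz function of $M_0$. By (G2), it equals $M_0$ with probability at least $1-Ce^{-cm}$. Write $\Phi^l=\Phi^l(\hat M,B)$.

*Concentration.* By Lemma 3.2, $\Phi^l$ is $C$-Lipschitz in $M_0$ and in $B$. The entries of $M_0$ have variance $1/m$. Hence, for every matrix $V$ with $\|V\|_F=1$,
$$
\mathbb P\big(|\langle V,\Phi^l-\mathbb E\Phi^l\rangle|>x\big)\le2e^{-cmx^2},\qquad\text{and}\qquad \mathbb E\|\Phi^l-\mathbb E\Phi^l\|_F^2\le C. \tag{5}
$$
Take a $1/2$-net for $V$ and a 1-net for $B$. There are at most $e^{Cm\log m}$ pairs of net points. A union bound gives $\sup_B\|\Phi^l-\mathbb E\Phi^l\|_F\le C\sqrt{\log m}$ with probability at least $1-e^{-m}$.

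*The mean.* It remains to bound $\|\mathbb E\Phi^l-\mu^l(B)\|_F$ for fixed $B$. It suffices to couple $\bar Z^l$ with $Z^l=Z^l(\hat M,B)$ so that
$$
\mathbb E\|Z^l-\bar Z^l\|_F^2\le C\log m, \tag{6}
$$
where the expectation also includes $M_0$. For $l=1$, take $\bar Z^1=Z^1$.

Suppose that (6) holds for $l$, with a coupling independent of the later matrices, and put $Y=Y^l$. We have
$$
\tilde H^l-Y=\big(H^l-\sigma_l(\bar Z^l)\big)-\big(\Phi^l-\mathbb E\Phi^l\big)-\big(\mathbb E\Phi^l-\mu^l(B)\big),
$$
so (5) and (6) give $\mathbb E\|\tilde H^l-Y\|_F^2\le C\log m$. We may therefore replace $\tilde H^l$ by $Y$ in $Z^{l+1}$, at a mean square cost of $C\log m$. We then replace the projected matrices of layer $l+1$ by the Gaussian ones, $U_0$ and $W_0$. This costs $o(1)$, because they agree outside an event of exponentially small probability.

Put $\hat Q=Y^\top Y/m$ and write $Y=\sqrt m\,O\hat Q^{1/2}$, where $O$ has orthonormal columns. The matrices $\Omega=\sqrt m\,U_0O$ and $\Omega'=\sqrt m\,W_0O$ are standard Gaussian, independent of each other and of $Y$. Moreover,
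$$
U_0Y+W_0YA=\Omega\hat Q^{1/2}+\Omega'\hat Q^{1/2}A.
$$
With $Q=Q^l$, the matrix $\bar Z^{l+1}=B^{l+1}+\Omega Q^{1/2}+\Omega'Q^{1/2}A$ has the required law. Thus (6) holds for $l+1$ provided that
$$
\mathbb E\|\hat Q^{1/2}-Q^{1/2}\|_F^2\le C\log m/m. \tag{7}
$$

*Proof of (7).* For $S\succeq0$ and $P\succ0$,
$$
\|S^{1/2}-P^{1/2}\|_F\le\|(S-P)P^{-1/2}\|_F.
$$
Indeed, in an eigenbasis of $S$ on the left and of $P$ on the right, this reduces to $|\sqrt s-\sqrt p|\le|s-p|/\sqrt p$. Apply it to $S=\hat Q+I/m$ and $P=Q+I/m$. Adding $I/m$ moves each square root by at most $\sqrt{N/m}$. The rows $y_i$ of $Y$ are independent, so
$$
\mathbb E\|(\hat Q-Q)P^{-1/2}\|_F^2\le\frac1{m^2}\sum_i\mathbb E\big[|y_i|^2\,|P^{-1/2}y_i|^2\big].
$$
We have $\sum_i\mathbb E|P^{-1/2}y_i|^2=m\operatorname{tr}(P^{-1}Q)\le mN$. Hence the events $|y_i|^2\le C_1\log m$ contribute $O(\log m/m)$. The variables $|y_i|$ have uniformly Gaussian tails and $\|P^{-1}\|\le m$. For $C_1$ large, the complementary events therefore contribute $O(1/m)$. ∎

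We can now state the main impossibility result.

**Theorem 3.4 (Rating impossibility at finite width).** *Let $G=(A,X)$ and $G'=(A,X')$ have maximum degree at most $\Delta$. Assume that*

- *the seen parts agree: $X^{\mathcal S}=X'^{\mathcal S}$;*
- *$J_{uv}=J'_{uv}$ whenever $u$ and $v$ are joined by a walk of even length, including $u=v$.*

*For any learner, let $\mathcal M$ be the event that $\theta$ is $(K,r)$-moderate. Then*
$$
\mathbb E\big[\,|f(G)-f(G')|\,\mathbb 1_{\mathcal M}\big]\le CK^T\sqrt{\frac{r+\log m}{m}}, \tag{8}
$$
*where $C$ depends only on $T$ and $\Delta$.*

*Proof.* The logit is the average of the node outputs $f_v=a^\top H^T_v/m$, so it suffices to prove (8) for one $f_v$. This output depends only on the ball of radius $T$ around $v$. We restrict both graphs to that ball, whose size is bounded in terms of $T$ and $\Delta$. By enlarging $C$, we may assume that $m$ is large.

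On $\mathcal M$ we have the crude bound $\mathbb E_\Xi|f_v|\le m^C$. The exceptional events of Lemma 3.3 for $G$ and $G'$ therefore contribute negligibly. Fix $(M_0,\theta)$ in $\mathcal M$ and outside these events. The fresh block is still Gaussian.

*A deterministic surrogate.* Let $B^l=\mathbb E_\Xi Z^l$ in the trained network. For $l\ge2$,
$$
B^l=U^l\Phi^{l-1}(M,B)+W^l\Phi^{l-1}(M,B)A+b^l\mathbf 1^\top.
$$
With the same trained parameters, define $\bar B^1=B^1$ and
$$
\bar B^l=U^l\mu^{l-1}(\bar B)+W^l\mu^{l-1}(\bar B)A+b^l\mathbf 1^\top. \tag{9}
$$
Since $K\le m$ and $\|\mu^l(\bar B)\|_F\le\|\bar B^l\|_F+C\sqrt m$, we have $\|\bar B\|_F\le Cm^{T+1}$. So Lemma 3.3 applies to $\bar B$.

Let $e_l$ be the distance of Lemma 3.2 between the centered networks $(M,B)$ and $(M_0,\bar B)$. Then
$$
\|\Phi^l(M,B)-\mu^l(\bar B)\|_F\le e_l+C\sqrt{\log m}. \tag{10}
$$
Hence $\|B^l-\bar B^l\|_F\le CK(e_{l-1}+\sqrt{\log m})$, and (3) becomes
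$$
e_1=0,\qquad e_l\le CK\big(e_{l-1}+\sqrt{\log m}\big)+CK^{l-1}\sqrt r.
$$
It follows that $e_T\le CK^{T-1}\sqrt{r+\log m}$. Combining this with (10), (2) and $|a|\le K\sqrt m$, we obtain
$$
\mathbb E_\Xi\big|f_v-a^\top\mu^T_v(\bar B)/m\big|\le CK^T\sqrt{(r+\log m)/m}. \tag{11}
$$

*The two surrogates coincide.* Call a pair of nodes *even* if a walk of even length joins them. If $(u,w)$ is even, so is every pair formed by a neighbor of $u$ and a neighbor of $w$. We claim that $\bar B^l$ and the entries of $\Sigma^l$ at even pairs are the same for $G$ and $G'$.

For $l=1$, this follows from the hypotheses. Suppose it holds for $l$. The column $\mu^l_u$ depends only on $\bar B^l_u$ and $\Sigma^l_{uu}$, so (9) gives the same $\bar B^{l+1}$ for both graphs. The entry $Q^l_{uw}$ depends only on $\bar B^l$ and on $\Sigma^l_{uu},\Sigma^l_{uw},\Sigma^l_{ww}$. Thus $Q^l$ agrees at even pairs, and so does $\Sigma^{l+1}=Q^l+AQ^lA$.

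In particular, $\mu^T_v(\bar B)$ is the same for both graphs. Applying (11) to each of them proves (8). ∎

The two nodes of a two-letter word are joined only by odd walks, so the theorem applies to $\mathsf{YY}$ and $\mathsf{YZ}$ when both letters lie in $\mathcal S^\perp$. More generally, it applies when one of the two features is transformed by an orthogonal map fixing $\mathcal S$ pointwise. This is the transformation considered in [10, Theorem 3.1].

**Theorem 3.5 (Optimality of the rate).** *Let $T\ge2$ and $6\le K\le m$, let $1\le r\le m$ be an integer, and use ReLU activations. For large $m$, some learner satisfies*
$$
\mathbb E\big[\,|f(\mathsf{YY})-f(\mathsf{YZ})|\,\mathbb 1_{\mathcal M}\big]\ge c\,(K/2)^T\sqrt{r/m},
$$
*with $c$ an absolute constant.*

*Proof.* Keep the first layer, and set all biases to zero. Let $\delta_i$ be the $i$th coordinate row vector. For each $i\le r$, replace row $i$ of $U^2,\dots,U^T$ by $(K/2)\delta_i$, row $i$ of $W^2$ by $-(K/2)\delta_i$, and row $i$ of $W^3,\dots,W^T$ by zero. Set $a_i=K\sqrt{m/r}$ for $i\le r$, and $a_i=0$ otherwise.

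Since $K/2+3\le K$, (G2) shows that these parameters are $(K,r)$-moderate with probability tending to one. This event is independent of the fresh block. On a two-letter word,
$$
f=\frac{(K/2)^T}{\sqrt{mr}}\sum_{i\le r}|H^1_{i1}-H^1_{i2}|.
$$
This vanishes on $\mathsf{YY}$. On $\mathsf{YZ}$, the two entries in each summand are positive parts of independent $\mathcal N(0,2)$ variables, so each summand has the same positive mean. ∎

#### 3.1.1. Application to identity effects

Theorem 3.4 turns bounds on the movement of the weights into bounds on the cost of training.

**Corollary 3.6 (Words and time needed).** *Let $\mathsf Y$ and $\mathsf Z$ be unseen letters.*

*(i) Suppose that SGD, with any step sizes and momentum and without regularization, processes $n$ two-letter words, counted with multiplicity. If $\mathcal B$ is the event that the result is $K$-bounded, then*
$$
\mathbb E\big[\,|L(\mathsf{YY})-L(\mathsf{YZ})|\,\mathbb 1_{\mathcal B}\big]\le CK^T\sqrt{(n+\log m)/m}.
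$$

*(ii) Run gradient flow from zero biases and $|a|\le\sqrt m$. Let the objective $F\ge0$ not depend on the fresh block, be $C^1$ near the trajectory, and have initial value at most one. Then, at time $t$,*
$$
\mathbb E\,|L(\mathsf{YY})-L(\mathsf{YZ})|\le C(1+t)^{T/2}\sqrt{\log m/m}.
$$

*Proof.* The function $\psi$ is bounded and Lipschitz. We may therefore use (8) and discard the events on which (G2) fails.

(i) The gradient of one word's loss with respect to a hidden matrix is a sum of two rank-one matrices, one for each node. The total update thus has rank at most $2n$. On $\mathcal B$, its spectral norm is at most $2K$. Apply (8) with $r=8n$.

(ii) We may assume $t\le m$, since otherwise the bound is trivial. The identity $\dot F=-\|\dot\Theta\|_*^2$ and the Cauchy–Schwarz inequality give $\|\Theta(t)-\Theta(0)\|_*\le\sqrt t$. So the parameters are $(3+\sqrt t,1)$-moderate. ∎

A constant rating gap therefore requires $n=\Omega(m)$ words when $K$ is constant. It requires time $\Omega((m/\log m)^{1/T})$ with no assumption on the trained norms or on the number of examples.

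**Remark 3.7 (On the assumptions of Theorem 3.4).** The parity condition cannot be dropped. For unseen letters, the first preactivation of the middle node has variance 5 in $\mathsf{YZY}$ and 3 in $\mathsf{XZY}$. An untrained ReLU layer with $a=\mathbf 1$ already separates these words.

The theorem also applies beyond words. A triangle lettered $\mathsf{XYZ}$ has the same logit as a hexagon lettered $\mathsf{XYZXYZ}$, in which distinct nodes with equal letters are joined only by odd walks. So (8) also bounds the gap between a triangle and a hexagon that carry distinct unseen identifiers. A related experimental failure to learn triangles from random identifiers is reported in [18].

### 3.2. What GNNs can learn: meeting the lower bounds by gradient descent

We now take $T=2$, with a frozen linear first layer and no biases. The first-layer states $h_1,h_2$ of a word are $\mathcal N(0,2I_m)$ vectors. They are equal for an identical word and independent otherwise. We write $\mathbb E_+$ and $\mathbb E_-$ for expectation under these two laws, with all later parameters fixed, and set
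$$
\Gamma=\mathbb E_+f-\mathbb E_-f.
$$
The rows of $U^2$ and $W^2$ are denoted by $p_i$ and $q_i$. Identical words have label 1, the others have label 0, and the loss is the binary cross-entropy.

We first show that the order $m$ in Corollary 3.6(i) cannot be increased. The device of a single large gradient step is borrowed from [19].

**Theorem 3.8 (Linearly many words suffice).** *Let $\sigma_2=\cos$, let $m$ be even, and fix $a\in\{\pm1\}^m$ with $\sum_ia_i=0$. There are absolute constants $k\in\mathbb N$ and $\eta,c,K>0$ with the following property. Take $n=km$ training words, half of them identical, no two of which share a letter. Perform one gradient step of size $\eta m$ on $M$ for the mean loss. Then, with probability tending to one, the network is $K$-bounded and $f(\mathsf{YY})-f(\mathsf{YZ})\ge c$.*

Since $|f|\le1$ here, the ratings also differ by a constant.

*Proof.* View $M$ as an $m\times2m$ matrix. With probability tending to one, $\|M_0\|\le C$ and, uniformly in $i$, we have $|p_i|,|q_i|=1+o(1)$ and $p_i^\top q_i=o(1)$. Fix such an $M_0$.

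For every $M$,
$$
\mathbb E_+f=\frac1m\sum_ia_ie^{-|p_i+q_i|^2},\qquad \mathbb E_-f=\frac1m\sum_ia_ie^{-|p_i|^2-|q_i|^2}.
$$
The Hessian of $\Gamma$ therefore has norm at most $C/m$. At $M_0$, both means are $o(1)$, and row $i$ of $\nabla\Gamma$ equals $-(2e^{-2}a_i/m)((q_i,p_i)+o(1))$. Hence
$$
m\|\nabla\Gamma(M_0)\|_F^2=8e^{-4}+o(1). \tag{12}
$$

For training word $j$, let $x_{j1}=(h_1,h_2)$, $x_{j2}=(h_2,h_1)$ and $s_{jv}=-\operatorname{diag}(a)\sin(M_0x_{jv})$. The gradient of its logit $f_j$ is $\frac1{2m}\sum_vs_{jv}x_{jv}^\top$. These vectors are centered by symmetry, sub-Gaussian by (G1), and independent across $j$. By (G3), the matrices $S_v$ and $X_v$ with columns $s_{jv}$ and $x_{jv}$ have norm at most $C\sqrt n$, with probability tending to one.

The negative gradient of the mean loss is
$$
D=\frac1{2mn}\sum_vS_v\operatorname{diag}(w)X_v^\top,
$$
where $w_j$ is the label minus $\psi(f_j)$. Since $|w_j|\le1$, we have $\|D\|\le C/m$. With (G2) for the first layer, this proves $K$-boundedness after the step.

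Write $w_j=\pm\frac12+w'_j$, with the sign given by the label, so that $|w'_j|\le|f_j|/4$. By (G1), $\mathbb Ef_j^2=o(1)$, and so $|w'|=o(\sqrt m)$ in probability. The contribution of $w'$ to $D$ has Frobenius norm at most $C|w'|/m=o(m^{-1/2})$.

The contribution of the terms $\pm\frac12$ has mean $\nabla\Gamma/4$. By (G3), its deviation from the mean has spectral norm at most $C/\sqrt{mn}$, and hence Frobenius norm at most $C/\sqrt n$. For $k$ large, (12) now gives $\|D-\nabla\Gamma/4\|_F\le\|\nabla\Gamma\|_F/8$. Taylor's formula yields
$$
\Gamma(M_0+\eta mD)\ge(\eta/8-C\eta^2)\,m\|\nabla\Gamma\|_F^2-o(1).
$$
For small $\eta$, this exceeds a positive constant. Finally, by (G1), the two test logits have standard deviation $O(m^{-1/2})$ about their means. ∎

We turn to training time. With an unlimited supply of letters, the objective is
$$
F=\tfrac12\mathbb E_+\log(1+e^{-f})+\tfrac12\mathbb E_-\log(1+e^{f}).
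$$
This is also the expected test loss on $\mathsf{YY}$ and $\mathsf{YZ}$, and chance level is $\log2$. Corollary 3.6(ii) forbids a constant rating gap at times $o(\sqrt{m/\log m})$. The next theorem shows that the exponent $1/2$ is optimal and locates the transition. The mechanism is an escape from a saddle, as in deep linear networks [20].

**Theorem 3.9 (Sharp learning time).** *Let $\sigma_2$ be the ReLU, and train $(a,M)$ by gradient flow on $F$ from $(0,M_0)$. For $0<\varepsilon<\log2$, let $t_\varepsilon$ be the first time at which $F\le\varepsilon$. Then, as $m\to\infty$,*
$$
\frac{t_\varepsilon}{\sqrt{\pi m}\,\log m}\longrightarrow1\qquad\text{in probability.}
$$

*Proof.* Put $t_*=\sqrt{\pi m}\log m$ and
$$
\alpha_i=p_i+q_i,\quad\beta_i=p_i-q_i,\quad R_i^2=\frac{|\alpha_i|^2+|\beta_i|^2}2,\quad z_i=\frac{\sqrt m}2\big(|\alpha_i|-|\beta_i|\big).
$$
A bar denotes the average over $i$. Initially, the $\alpha_i$ and $\beta_i$ are independent $\mathcal N(0,2I/m)$ vectors. The entries of $\zeta=z(0)$ are therefore independent and symmetric, with variance tending to $1/2$ and bounded fourth moments. With probability tending to one, at time zero,
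$$
\|M_0\|\le3,\qquad |\alpha_i|,|\beta_i|=\sqrt2+O\Big(\frac{\log m}{\sqrt m}\Big)\ \text{for all } i,\qquad\frac{|\zeta|^2}m=\frac12+o(1),\qquad|\bar\zeta|\le m^{-1/4}.
$$
The rest of the proof is deterministic on this event.

*Equations of motion.* With $x_\pm=(h_1\pm h_2)/2$, we have $f=a^\top\varphi/m$, where
$$
\varphi_i=\tfrac12\big[\sigma_2(\alpha_i^\top x_++\beta_i^\top x_-)+\sigma_2(\alpha_i^\top x_+-\beta_i^\top x_-)\big].
$$
A Gaussian integral gives $\mathbb E_+\varphi_i=|\alpha_i|/\sqrt\pi$ and $\mathbb E_-\varphi_i=R_i/\sqrt\pi$. Let $\rho_\pm=\frac12\mathbb E_\pm\psi(\mp f)$, and let $\omega$ be the larger of the standard deviations of $f$ under $\mathbb E_\pm$. By (G1), $\omega\le C\|M\||a|/m$.

The gradient satisfies $-\nabla F=\frac12\mathbb E_+[\psi(-f)\nabla f]-\frac12\mathbb E_-[\psi(f)\nabla f]$. Split each expectation into a product of means and a covariance. Since $\dot\alpha_i=-2\nabla_{\alpha_i}F$ and $\dot\beta_i=-2\nabla_{\beta_i}F$, we get
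$$
\begin{aligned}
\dot a_i&=\frac{\rho_+|\alpha_i|-\rho_-R_i}{\sqrt\pi}+\xi_i,\qquad |\xi|\le C\|M\|\omega,\\
\dot\alpha_i&=\frac{2a_i}{m\sqrt\pi}\Big(\frac{\rho_+}{|\alpha_i|}-\frac{\rho_-}{2R_i}\Big)\alpha_i+O\Big(\frac{|a_i|\omega}m\Big),\\
\dot\beta_i&=-\frac{2a_i}{m\sqrt\pi}\,\frac{\rho_-}{2R_i}\,\beta_i+O\Big(\frac{|a_i|\omega}m\Big).
\end{aligned}\tag{13}
$$
The errors are in Euclidean norm and follow from the Cauchy–Schwarz inequality. Indeed, for a unit vector $y$, the standard deviation of $y^\top\varphi$ is at most $C\|M\|$, and the derivatives of $\varphi_i$ in direction $y$ are bounded by $|y^\top x_\pm|$.

The logit is unchanged when $(p_i,q_i)$ is multiplied and $a_i$ is divided by the same positive number. As in [21], this gives the conservation law
$$
R_i^2=R_i(0)^2+a_i^2/m. \tag{14}
$$

*A stopping time.* Define
$$
\lambda=\frac{\rho_+}{\sqrt{\pi m}},\qquad\tau(t)=\int_0^t\lambda,\qquad g=e^\tau,\qquad\Lambda=100\log(5/\varepsilon).
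$$
Stop the flow at the first time when one of the following occurs:

- (a) $F=\varepsilon$;
- (b) $\|a\|_\infty+\|z\|_\infty=g\log^4m$;
- (c) $\|M\|=\log m$;
- (d) $g^2=\Lambda\sqrt m$;
- (e) $t=2t_*$.

We will exclude (b)–(e). All estimates below hold up to the stopping time. The notation $\tilde O$ hides powers of $\log m$ and constants depending on $\varepsilon$.

We have $g=O(m^{1/4})$ and $\omega=\tilde O(g/\sqrt m)$. By (14), $R_i=\sqrt2+\tilde O(m^{-1/2})$. In particular, $|\alpha_i|$ and $|\beta_i|$ stay close to $\sqrt2$, where $F$ is $C^1$. Also $|\alpha_i|-R_i=z_i/\sqrt m+O(z_i^2/m)$, so
$$
\Gamma=\frac{a^\top z}{m\sqrt{\pi m}}+\tilde O(g^3/m)=\tilde O(g^2/\sqrt m). \tag{15}
$$
The loss function is convex and 1-Lipschitz, and $F$ is nonincreasing. Jensen's inequality therefore gives
$$
\log2\ge F\ge\log2+\log\cosh(\mathbb E_-f/2)-|\Gamma|/2.
$$
Hence $|\mathbb E_\pm f|\le C(\sqrt{|\Gamma|}+|\Gamma|)$. Since $\mathbb E_-f=\sqrt{2/\pi}\,\bar a+\tilde O(g/\sqrt m)$, we conclude that
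$$
\mathbb E_\pm f,\quad\bar a,\quad\rho_\pm-\tfrac14\quad\text{are all}\quad\tilde O(m^{-1/4}g). \tag{16}
$$

*Linearization, and exclusion of (b).* Substituting these estimates into (13) gives, coordinatewise,
$$
\dot z=\lambda a+\tilde O(m^{-3/4}g),\qquad
\dot a=\lambda z+\sqrt{2/\pi}\,(\rho_+-\rho_-)\mathbf 1+\xi+\tilde O(m^{-3/4}g). \tag{17}
$$
As $g$ is nondecreasing, (16) and the first equation show that $\bar z=\tilde O(m^{-1/4}g)$.

Subtracting averages removes the multiple of $\mathbf 1$ from (17). The centered versions of $z\pm a$ then solve linear equations with coefficients $\pm\lambda$. Apply variation of constants and add the averages back. This gives
$$
z\pm a=e^{\pm\tau}\zeta+\tilde O(m^{-1/4}g)+\chi_\pm,\qquad|\chi_\pm(t)|\le2t_*\,g(t)\sup_{s\le t}\frac{|\xi(s)|}{g(s)}. \tag{18}
$$
Now $|\xi|\le C\|M\|^2|a|/m=\tilde O(g/\sqrt m)$, so $|\chi_\pm|=\tilde O(g)$. In Euclidean norm, therefore,
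$$
a=\zeta\sinh\tau+o(g\sqrt m),\qquad z=\zeta\cosh\tau+o(g\sqrt m). \tag{19}
$$
In particular $|a|\le Cg\sqrt m$, which improves the bound on $|\xi|$ to $Cg\log^2m/\sqrt m$. Then (18) gives $\|a\|_\infty+\|z\|_\infty\le Cg\log^3m$. This excludes (b).

*The clock does not stall.* Averaging the second equation of (17) gives $\dot{\bar a}=\sqrt{2/\pi}\,(\rho_+-\rho_-)+o(1)$. The energy identity gives
$$
\int\dot{\bar a}^2\,dt\le\int\frac{|\dot a|^2}m\,dt\le\log2.
$$
So $|\rho_+-\rho_-|\le\varepsilon/8$ outside a set of times of measure $O(\varepsilon^{-2})$. Call the remaining times *good*.

Since $\omega=o(1)$ and $F\ge\varepsilon$, we have $\max\rho_\pm\ge(1-e^{-\varepsilon})/2-o(1)\ge\varepsilon/4$. At good times, both $\rho_+$ and $\rho_-$ are thus at least $\varepsilon/8$. This forces $\pm\mathbb E_\pm f\le\log(5/\varepsilon)$. Consequently,
$$
\lambda\ge\frac{\varepsilon}{8\sqrt{\pi m}}\quad\text{and}\quad\Gamma\le2\log(5/\varepsilon)\qquad\text{at good times.} \tag{20}
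$$

*Exclusion of (c).* The main terms in the last two lines of (13) rescale rows. The error terms have total Frobenius norm at most $C|a|\omega/m$. Hence
$$
\|\dot M\|\le C\,\frac{\|a\|_\infty+g^2}m\,\|M\|.
$$
The integral of $\|a\|_\infty/m$ is $o(1)$. So is the integral of $g^2/m$ over the times that are not good. By (20), its integral over the good times is at most
$$
\frac C{\varepsilon\sqrt m}\int e^{2\tau}\,d\tau\le\frac{C\Lambda}\varepsilon.
$$
Grönwall's inequality gives $\|M\|=O(1)$, which excludes (c).

*Exclusion of (d).* Suppose that (d) occurs. Since $\lambda\le1/(2\sqrt{\pi m})$, we have $g^2\ge\Lambda\sqrt m/2$ during the last $\sqrt m$ units of time. On this interval, (15) and (19) give
$$
\Gamma=(1+o(1))\frac{g^2}{8\sqrt{\pi m}}\ge\frac\Lambda{30}>2\log(5/\varepsilon).
$$
The interval contains a good time, which contradicts (20).

*Timing, and exclusion of (e).* Fix $0<\delta<\varepsilon/16$. While $\tau\le(\frac14-\delta)\log m$, (16) gives $\rho_+=\frac14+o(1)$ and $F=\log2-o(1)$. Hence $\tau$ reaches this level at time $(1-4\delta+o(1))t_*$, and the flow has not stopped by then.

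Afterwards, $\tau$ can increase by at most $\delta\log m+O(1)$, since $g^2\le\Lambda\sqrt m$. By (20), this takes time at most $(8\delta/\varepsilon+o(1))t_*$. So (e) is excluded, the flow stops because of (a), and
$$
1-4\delta-o(1)\le t_\varepsilon/t_*\le1+8\delta/\varepsilon+o(1).
$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 3.10 (A plateau is not an impossibility).** The limit in Theorem 3.9 does not depend on $\varepsilon$. The test loss is asymptotically flat up to $0.99\,t_*$. By time $1.01\,t_*$, the flow has reached parameters that classify both $\mathsf{YY}$ and $\mathsf{YZ}$ correctly with probability arbitrarily close to one. With a fixed time budget, widening this network therefore turns success into failure.

## 4. Conclusions

Rating impossibility for GNNs holds approximately, and its error is governed by the width. Theorems 3.4 and 3.5 identify the largest gap between the logits of $\mathsf{YY}$ and $\mathsf{YZ}$ as $K^T\sqrt{r/m}$, up to constants, for $\log m\le r\le m$. The resulting bound of order $m$ on the number of processed words is attained by one gradient step. At depth two, the bound on training time is attained up to logarithms by gradient flow.

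Several questions remain open. The lower bounds allow every parameter to be trained, whereas Theorems 3.8 and 3.9 use a frozen linear first layer and no biases. For $T\ge3$, we do not know whether gradient flow attains the time exponent $1/T$. Corollary 3.6(i) counts repeated words with multiplicity, and a comparable bound on the number of distinct letters would be stronger. Finally, our analysis does not cover weight decay or a multilayer readout placed after pooling.
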